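# Neural Scaling Laws Without a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random feature theory predicts that the test loss falls with one exponent, set by the kernel spectrum, in both the dataset size $D$ and the parameter count $P$, provided one of the two is much larger than the other. We ask how much larger it must be, and what law holds until then. We answer both questions for random ReLU features on an interval, trained to convergence on noiseless labels. The spectral exponent of this model is $3$, and no fixed ratio $D/P$ attains it. At a fixed ratio the exponent is $4-2/s$, where $\sin(\pi s)/(\pi s)=DP/(D+P)^2$, and the rescaled loss converges to a stable law. The spectral exponent returns exactly when the larger resource reaches the $6/5$ power of the smaller. On spheres of dimension at least eight, a related mechanism makes the loss diverge at every fixed ratio $D/P>1$.

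---

Bahri, Dyer, Kaplan, Lee and Sharma [1] classify neural scaling laws into four regimes. In their random feature teacher-student model, a kernel spectrum $\lambda_i\propto i^{-1-\alpha_K}$ gives the resolution-limited laws $L\propto D^{-\alpha_K}$ for $P\gg D$ and $L\propto P^{-\alpha_K}$ for $D\gg P$. A duality exchanges the two. Among their limitations, they report that these laws break down when the hierarchy between $D$ and $P$ is lost.

Is a large constant ratio enough to prevent the breakdown? Does the breakdown have a scaling law of its own? If so, does that law respect the duality? These questions matter because data and model size are usually increased together. We show that the region between the two resolution-limited laws is a fifth regime, which we call *spike-limited*, and we solve it in one dimension.

## 1 Scaling laws when data and model grow together

### 1.1 Spike-limited regime

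Whatever the global ratio $D/P$, there are small regions where the student has just enough features to interpolate the nearby data. A few of these regions amplify the approximation error enormously, and the tallest spikes carry the test loss. The exponent then depends on the probability of rare arrangements of inputs and features, and it varies continuously with $D/P$.

### 1.2 Return to the resolution-limited regime

Increasing the ratio makes spikes rarer and narrower, but their heights remain heavy-tailed. The ratio must grow polynomially before they stop dominating.

### 1.3 Summary of contributions

1. For ReLU features on an interval, we determine the exponent and the limiting distribution of the loss at every fixed ratio, including $D=P$ (Theorem 1).
2. We determine the exponent for every polynomial relation between $D$ and $P$. Resolution-limited scaling begins at the power $6/5$ (Theorem 2).
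3. On spheres of dimension $d\ge5$, we show that no fixed ratio $D/P>1$ attains the spectral exponent. For $d\geq8$ the loss diverges (Theorem 3).

### 1.4 Related works

Joint laws in $D$ and $P$ have been derived for Gaussian data and linear random features [2, 3]. Without noise or ridge, they give a loss of order $\min(D,P)^{-\alpha_K}$ at every fixed ratio other than one. Rigorous formulas for nonlinear features assume that the eigenfunctions concentrate [4] or that the input dimension grows [5]. Our results show that in fixed dimension the Gaussian prediction can have the wrong exponent. Sous and Winer [6] separate the data and model exponents by means of sparse inputs. In our one-dimensional model those two exponents agree, and the new behavior lies between them.

The closest mechanism appears in Joshi, Vardi and Srebro [7]. They study minimum-norm univariate ReLU networks of unlimited width that interpolate noisy labels. Ratios of input spacings produce spikes, a diverging square loss and an infinite expected risk. We also use exponential spacings, but our labels are noiseless and our spikes come from long products of spacing ratios between inputs and frozen knots. Heavy large-deviation tails of the ridgeless risk in high dimension are studied in [8]. Here the heavy tail determines the typical loss.

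The standard stability criterion for least squares [9] requires, up to logarithms, as many samples as the supremum of the inverse Christoffel function. For random knots this supremum is of order $P^{3/2}$, the inverse width of the narrowest hat function. Theorem 2 shows that $6/5$ is the sharp power for the loss exponent.

The moment equation for a tail index, and the resulting stable limits for sums of random products, are due to Kesten [10] and Kesten, Kozlov and Spitzer [11]. We borrow these ideas. The new work is to find such products inside a pseudo-inverse and to show that nothing else contributes.

## 2 A fifth scaling regime

We use the teacher-student model of [1] with the features $\Phi(x,b)=(x-b)_+$. The inputs $\mathbf x=(x_1,\dots,x_D)$ and biases $\mathbf b=(b_1,\dots,b_P)$ are independent and uniform on $[0,1]$. The teacher puts independent Gaussian weights on all features, and the student uses the sampled ones:

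$$F(x)=\int_0^1(x-b)_+\,dW(b),\qquad f(x)=\sum_{\mu=1}^P\theta_\mu(x-b_\mu)_+ .$$

Here $W$ is Brownian motion. Gradient flow on the squared error, started at zero, converges to $\theta=A^+F(\mathbf x)$, where $A_{a\mu}=\Phi(x_a,b_\mu)$. The test loss is

$$L(D,P)=\tfrac12\,\mathbb E_W\int_0^1(f-F)^2\,dx .$$

It is random through $\mathbf x$ and $\mathbf b$. Its mean is infinite (Section C), so we study its distribution. The feature operator is double integration, so $\lambda_i\asymp i^{-4}$ and $\alpha_K=3$. The explanations in this section are informal, and the supplement proves the theorems.

### 2.1 Spike-limited exponents

**Theorem 1.** *Fix $\rho\in(0,\infty)$. Define $s\in(0,1)$ and $\alpha(\rho)$ by*

$$\frac{\sin\pi s}{\pi s}=\frac{\rho}{(1+\rho)^2},\qquad \alpha(\rho)=4-\frac2s. \tag{1}$$

*There is $c(\rho)\in(0,\infty)$ such that, as $P\to\infty$ with $D=\rho P+O(1)$,*

$$(D+P)^{\alpha(\rho)}L(D,P)\ \longrightarrow\ c(\rho)\,S\quad\text{in distribution},$$

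*where $S$ is the positive stable variable with $\mathbb Ee^{-uS}=e^{-u^{s/2}}$.*

| $D/P$ or $P/D$ | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $s$ | 0.788 | 0.809 | 0.923 | 0.990 | 1 |
| $\alpha$ | 1.46 | 1.53 | 1.83 | 1.98 | 2 |

To understand (1), note that the student is piecewise linear with knots at the biases. Suppose exactly one input lies between two neighboring knots, at distances $u$ and $v$ from them. Fitting it turns an error at the first knot into an error $v/u$ times as large at the second. Where knots and inputs alternate, these factors multiply.

Each further alternation has probability $\rho/(1+\rho)^2$, while $\mathbb E(v/u)^s=\pi s/\sin\pi s$. Equation (1) balances the two, so the total amplification has tail index $s$. Its largest value is about $P^{1/s}$. It acts on an error of size $P^{-3/2}$ over a width $1/P$, which gives a loss $P^{2/s-4}$.

### 2.2 Size of the hierarchy

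As the ratio grows, $\alpha(\rho)$ tends to $2$. The exponents between $2$ and $3$ occur at polynomial ratios.

**Theorem 2.** *Let $n_-=\min(D,P)$ and $n_+=\max(D,P)$. Suppose that $n_-\to\infty$, $n_+/n_-\to\infty$ and $\log n_+/\log n_-\to\gamma\in[1,\infty)$. Then*

$$-\frac{\log L(D,P)}{\log n_-}\ \longrightarrow\ \min(3,\,5\gamma-3)\quad\text{in probability}.$$

Equivalently, $L=n_-^{o(1)}\,(n_-^{-3}+n_-^3/n_+^5)$. In the spike-limited regime, increasing the scarcer resource raises the loss as its cube.

For $D\gg P$, a spike needs three knots within a distance of order $1/D$. There are about $P^3/D^2$ such triples, and the largest amplification is of that same order. The spike has width $1/D$, so it costs $P^{-3}(P^3/D^2)^2/D=P^3/D^5$.

### 2.3 Higher-dimensional data manifolds

Now let the inputs be uniform on the sphere $S^d\subset\mathbb R^{d+1}$. The features are $(w\cdot x-b)_+$, with $(w,b)$ uniform on $S^d\times[-1,1]$. The teacher is the centered Gaussian process whose covariance is their kernel. Training and loss are defined as before.

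Bach [12] shows that the reproducing kernel Hilbert space (RKHS) of this kernel on the unit ball is the Sobolev space of order $(d+4)/2$, with an equivalent norm. Restricting to the sphere gives $\alpha_K=3/d$.

**Theorem 3.** *Fix $d\ge3$, $\delta>0$ and $1<\gamma<d/2$. If $P\to\infty$ with $(1+\delta)P\le D\le P^\gamma$, then with probability tending to one*

$$L(D,P)\ \ge\ P^2D^{-1-7/d}(\log D)^{-C_d}.$$

At a fixed ratio the bound is $P^{1-7/d-o(1)}$, which exceeds the spectral prediction for $d\ge5$. For $d\ge8$ the loss diverges throughout the stated range whenever $\gamma<2d/(d+7)$. This power approaches $2$ as $d$ grows. The spikes come from features that are barely active on a single training input.

### 2.4 Duality

On the interval, the Itô isometry gives

$$2L(D,P)=\iint\big(\Phi(x,b)-\Phi(x,\mathbf b)A^+\Phi(\mathbf x,b)\big)^2\,dx\,db. \tag{2}$$

Since $\Phi(x,b)=\Phi(1-b,1-x)$, the variables $L(D,P)$ and $L(P,D)$ have the same law. The duality of [1] is therefore exact in this model.

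The best use of a budget $B=DP$ is nevertheless unbalanced. Theorem 2 gives the exponent $\min(3,5\gamma-3)/(1+\gamma)$ in $B$, and Theorem 1 gives less than $1$. Among these scalings the optimum is $L=B^{-15/11+o(1)}$. It is reached at $(D,P)=(B^{6/11},B^{5/11})$ and at the dual point. The Gaussian theory predicts $B^{-3/2}$ at $D\asymp P$.

## 3 Discussion

The spectrum correctly predicts both resolution-limited laws of the one-dimensional model, yet it gives the wrong exponent at every fixed ratio. Double descent appears as a minimum of the exponent at $D=P$, and its effect extends over the whole range $P^{5/6}\ll D\ll P^{6/5}$. At a fixed ratio the loss does not concentrate: two independent runs differ by a random factor even in the limit. Quantiles of the loss follow a power law, although its mean is infinite.

### 3.1 Limitations

The theorems concern frozen features, squared loss and training to convergence. We expect a suitable ridge or early stopping to suppress the spikes, and a small test set may miss them. The exact exponents are proved only for uniform inputs and biases on an interval. Theorem 3 is only a lower bound, and its constants depend on $d$. All results are asymptotic, and we report no experiments.

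## 4 Outlook

Rare regions produce continuously varying exponents in many disordered systems, and Theorem 1 gives an instance in learning. It remains to find the sharp hierarchy in higher dimensions and the training time at which spikes take over. It would also be useful to know whether feature learning removes them.

---

# Supplemental Material

## A Structure of the one-dimensional model

By duality we assume $D\ge P$. Put

$$M=D+P,\quad \Delta=D/P,\quad p=D/M,\quad q=P/M,\quad \ell=\lceil\log^2P\rceil .$$

Constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

### A.1 Cells

The inputs and knots divide $[0,1]$ into $M+1$ gaps. These are independent $\mathrm{Exp}(1)$ variables divided by their sum, and they are independent of the order in which inputs and knots occur. By (2), the loss is homogeneous of degree four in lengths. We therefore work with the unnormalized gaps. Their loss $\mathcal L$ satisfies $L=(1+o_{\mathbb P}(1))M^{-4}\mathcal L$.

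The *nodes* are the sorted knots $b_1<\dots<b_P$ and the right endpoint $b_{P+1}$. Set $b_0=0$. The *cell* $I_j=[b_j,b_{j+1}]$ has length $h_j$ and contains $N_j$ inputs. We call it

- a *cut* if $N_j=0$, a *link* if $N_j=1$, and an *anchor* if $N_j\ge2$;
- *heavy* if $N_j\ge\ell$, and *light* otherwise.

Every student vanishes on $I_0$, so we always count $I_0$ as an anchor. We also place a fictitious cut after $I_P$.

In the *independent model*, the cells form a two-sided i.i.d. sequence with $\mathbb P(N_j=k)=qp^k$ and exponential gaps.

**Lemma 1.** *Prescribe the counts of $k\le\ell^C$ cells, with total $n\le\Delta\ell^C$. The probability of these counts is $1+o(1)$ times their probability in the independent model, uniformly.*

*Proof.* The probability is $\binom{M-n-k}{P-k}/\binom MP$. Its ratio to $q^kp^n$ is

$$\prod_{i<n}\frac{1-i/D}{1-i/M}\ \prod_{i<k}\frac{1-i/P}{1-(n+i)/M}=1+O\Big(\frac{n^2P}{D^2}+\frac{k^2}P+\frac{kn}M\Big)=1+O(\ell^C/P).\qquad\square$$

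Each of the following fails with probability smaller than any power of $P$. This follows from $\mathbb P(N_j\ge k)\le p^k$, Lemma 1 and Chernoff bounds.

- **(a)** For all $j$, $N_j\le\Delta\ell$ and $h_j\le\ell(N_j+1)$.
- **(b)** Any $\ell$ consecutive cells include an anchor.
- **(c)** Each heavy cell has $h_j\ge1$ and at least $N_j/4$ inputs in each outer third.
- **(d)** In the setting of Theorem 1, no cell is heavy, and any $\ell$ consecutive cells include a cut.

We work on this event. We also assume $h_1\ge1/\ell$, which holds with high probability. The nonnegative quantities averaged below then depend on a bounded number of windows of $O(\ell)$ cells. Lemma 1 lets us estimate their means in the independent model.

### A.2 The trained student

For a quantity $Y$ linear in $W$, write $|Y|=(\mathbb E_WY^2)^{1/2}$. For functions, write $\|g\|^2=\int|g(x)|^2dx$. Thus $2\mathcal L=\|f-F\|^2$. By (c), a function $g$ that is affine on a heavy cell satisfies

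$$\max_{I_j}|g|^2\le \frac C{N_j}\sum_{x_a\in I_j}|g(x_a)|^2. \tag{S1}$$

A *spline* is an element of the span of the student's features. Its values at $b_2,\dots,b_{P+1}$ are free, and its coefficients $\theta(g)$ are its slope jumps. Let $Qg$ be the spline of least coefficient norm that agrees with $g$ on the inputs. Then $\theta(g-Qg)$ is the orthogonal projection of $\theta(g)$ onto $\ker A$.

A *stretch* is the closed interval between two consecutive anchors, or after the last anchor. A spline that vanishes on the inputs vanishes on every anchor. So $\ker A$ is an orthogonal sum over stretches. On a stretch $J$ with $\#J$ nodes, Cauchy–Schwarz gives

$$\int_J|g-Qg|^2\le \#J\cdot\operatorname{len}(J)^3\sum_{b_\mu\in J}|\theta_\mu(g)|^2. \tag{S2}$$

The prefactor is at most $\ell^C$. A stretch other than the last contributes only if it has an interior node, and hence two consecutive light cells.

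Let $F_0$ be the spline equal to $F$ at $b_2,\dots,b_{P+1}$, and let $r=F-F_0$. For $j\ge2$ and $x\in I_j$,

$$r(x)=-\int_{I_j}G_j(x,b)\,dW(b),\qquad |r(x)|^2\le h_j^3,$$

where $G_j$ is the Dirichlet Green function of $-d^2/dx^2$ on $I_j$. The restrictions of $r$ to $I_0\cup I_1,I_2,\dots,I_P$ depend on disjoint increments of $W$.

The slope of $F_0$ is $F(b_2)/h_1$ on $I_1$, and on each later cell it is the average of $W$ over that cell. Hence $\sup|r|$ and all $|\theta_\mu(F_0)|$ are at most $\ell^C\Delta^{3/2}$.

Let $z=AA^+r(\mathbf x)$ be the fitted values of $r$. For any spline $g$ with $g(\mathbf x)=z$ we have $f=Q(F_0+g)$. So $f-F=Qg-(F_0-QF_0)-r$, and (S2) yields

$$\|f-F-Qg\|^2\le\ell^CP\Delta^4. \tag{S3}$$

All such splines $g$ agree on the anchors.

**Lemma 2.** *With high probability, $|g|\le\tau$ at every input and on every heavy cell. One may take $\tau=\ell^C\Delta^2$, or $\tau=P^{2\epsilon}\Delta^{3/2}$ for any fixed $\epsilon>0$.*

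*Proof.* The covariance of $r(\mathbf x)$ is block diagonal, and each block has trace at most $\ell^C\Delta^4$. The rows of $AA^+$ belonging to one cell form a matrix of norm at most one and rank at most two. Therefore

$$\sum_{x_a\in I_j}|z_a|^2\le\ell^C\Delta^4 .$$

With (S1), this proves the first bound. It also proves the second when $\Delta\le P^{2\epsilon}$.

Suppose $\Delta>P^{2\epsilon}$, and call a cell *big* if $N_j\ge\Delta P^{-\epsilon}$. On big cells, the last display and (S1) give $|g|\le\ell^CP^{\epsilon/2}\Delta^{3/2}$. In the independent model, a cell fails to be big with probability at most $2P^{-\epsilon}$. So with high probability $I_1$ and $I_P$ are big, and any $K=\lceil2/\epsilon\rceil$ consecutive cells include a big one.

Consider a string of fewer than $K$ cells with $|g|\le\tau'$ at its two ends, where $\tau'\ge\sup|r|$. Let $N^*$ be its largest count. Setting $g$ to zero at the interior nodes cannot improve the fit to $r$. Hence $\sum|z_a-r(x_a)|^2\le4KN^*\tau'^2$ over the string, and so

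$$\sum|z_a|^2\le9KN^*\tau'^2 .$$

If $N^*<\ell$, this bounds every $|z_a|$ in the string by $3\sqrt{K\ell}\,\tau'$. Otherwise (S1) bounds $|g|$ by $C\sqrt K\tau'$ on the fullest cell, and we repeat the argument on each side of that cell. The recursion has depth at most $K$, so it loses at most a factor $C_K\sqrt\ell$. $\square$

### A.3 Runs

A *run* is a maximal string of nodes joined by links, possibly a single node. Within a run, number the links $1,\dots,k$ and the two flanking cells $0$ and $k+1$. Node $j$ is the left end of cell $j$, and $\Lambda_j$ is its hat function.

The input in link $i$ splits it into a left gap $u_i$ and a right gap $v_i$. Put $R_i=v_i/u_i$, and let $z_i$ be the fitted value at that input. Matching this value means

$$g_{i+1}=-R_i\,g_i+\eta_i,\qquad \eta_i=(h_i/u_i)\,z_i .$$

Starting from $g_1=\eta_0$, we obtain the spline

$$g_{\rm run}=\sum_{0\le i<j\le k+1}\eta_i\prod_{i<l<j}(-R_l)\ \Lambda_j . \tag{S4}$$

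If cell $0$ is an anchor, let $\eta_0$ be the least-squares value at its right end. If it is a cut, let $\eta_0=0$. There is a mirror-image construction that starts from the right.

For a light cell with smallest gap $e$, set $\kappa=(1+h)/e$. Set $\kappa=1$ for heavy cells, for $I_0$ and for the fictitious cut. Define

$$Z=\sum_{0\le i<j\le k+1}\kappa_i\,R_{i+1}\cdots R_{j-1}\,\kappa_j ,$$

and let $Z'$ be its mirror image, in which $R_l^{-1}$ replaces $R_l$.

Call a run *one-sided* if exactly one flank is an anchor. We choose directions as follows:

- The first run starts from $I_0$.
- A one-sided run starts from its anchor.
- Any other run starts from the left if $Z\le Z'$, and from the right otherwise.

Let $g$ be the sum of the resulting splines. On a run with an anchor flank, the recursion reproduces the node values shared by all least-squares fits. So $g$ matches $z$ on anchors as well as on links, and (S3) applies.

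Lemma 2 gives $|\eta_i|\le3\tau\kappa_i$ and $|\eta_i|/h_i\le3\tau\kappa_i$. For a light anchor, this follows by extrapolating from two of its inputs. We also have $1/h_j\le\kappa_j$, and on links $R_j^{\pm1}\le\kappa_j$ and $R_j/h_j\le\kappa_j$. Applying these bounds to each term of (S4) gives

$$\sum_{\rm nodes}|g_{\rm run}|+\sum_{\rm cells}|g'_{\rm run}|\le C\tau Z, \tag{S5}$$

with $Z'$ in place of $Z$ for a run started from the right.

Given the count $N$ of a cell, $e$ is exponential with rate $N+1$, and $h-(N+1)e$ is an independent sum of $N$ unit exponentials. Also, $R$ is a ratio of independent exponentials. So for $0<t<1$,

$$\mathbb E[\kappa^t\mid N]\le C_t(N+1)^2,\qquad \mathbb ER^{\pm t}=\Gamma(1+t)\Gamma(1-t)=\frac{\pi t}{\sin\pi t}. \tag{S6}$$

## B Proof of Theorem 1

Here $\Delta$ is bounded, so $\tau=\ell^C$. Lemma 1 remains true if $p$ is replaced by its limit $\rho/(1+\rho)$, from which it differs by $O(1/P)$. We make this replacement and put $\lambda=pq\le1/4$. Equation (1) then reads $\lambda\,\mathbb ER^s=1$. Let $T=P^{1/s}$. We must show that $\|f-F\|^2/T^2$ converges in distribution to a positive multiple of $S$.

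### B.1 The tail of a product

Define the finite measure $\nu=\sum_{n\ge0}\lambda^n\,\mathrm{Law}(R_1\cdots R_n)$. Tilt the law of $R$ by the density $\lambda R^s$. Under the tilt, $S_n=\sum_{i\le n}\log R_i$ is a random walk whose steps have a density and a finite positive mean $\bar m$. We have

$$y^s\nu(y,\infty)=\sum_n\tilde{\mathbb E}\,\varphi(S_n-\log y),\qquad \varphi(u)=e^{-su}\mathbf 1_{u>0}.$$

For such a walk and a directly Riemann integrable $\varphi$, the renewal theorem [13] states that this sum tends to $\bar m^{-1}\int\varphi$ as $y\to\infty$. Thus $\nu(y,\infty)\sim c_\nu y^{-s}$ with $c_\nu>0$. Since $s<1$, it follows that for all $V,\delta>0$,

$$\int\min(\delta,\,yV/T)\,\nu(dy)\le C\,\delta^{1-s}\,V^s/P. \tag{S7}$$

### B.2 Negligible terms

The error in (S3) has norm $o(T)$. By (S2) and (S5), each run satisfies $\|Qg_{\rm run}\|\le\ell^CZ$, or the same bound with $Z'$.

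Fix $t\in(s,1)$ and an integer $m\ge1$. Since $y\mapsto y^t$ is subadditive, a sum of $O(P)$ nonnegative variables with bounded $t$-th moments is $O_{\mathbb P}(P^{1/t})$. Even after multiplication by $\ell^C$, this is $o_{\mathbb P}(T)$. We may therefore discard the following parts of $Qg$.

**Terms of (S4) with $j=i+1$.** The image of such a term under $Q$ has norm at most $\ell^C\kappa_i\kappa_{i+1}$, and (S6) applies.

**Runs with $k<2m$.** Here $Z$ and $Z'$ have bounded $t$-th moments, by (S6).

**Runs that are not one-sided.** Use $\min(Z,Z')^t\le(ZZ')^{t/2}$ and expand into at most $(k+2)^4$ products of independent factors. In each product, at most four cells contribute a factor bounded by $\kappa^t$. Every other link contributes $1$ or $R^{\pm t/2}$, whose mean is at most $\pi/2$. The $t$-th moment per position is thus at most

$$C\sum_k(k+2)^4(\lambda\pi/2)^k<\infty .$$

We also discard the $O(\ell)$ runs within $4\ell$ cells of an endpoint. Since $\lambda\,\mathbb ER^{s/2}<1$, their $Z$ and $Z'$ have bounded moments of order $s/2$. They contribute $O_{\mathbb P}(\ell^C)$.

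### B.3 One-sided runs

Consider a remaining run with its anchor on the left and its cut on the right. The other orientation is its mirror image and has the same law in the independent model.

The values at nodes $2,\dots,k+1$ affect only the inputs in the links. So those inputs are fitted exactly, and deleting them does not change the fit at the other inputs. This has two consequences.

- For $i\ge1$, $\eta_i$ depends only on link $i$, and $|\eta_i|\le\kappa_ih_i^{3/2}$.
- Least squares decouples at cuts, so $\eta_0$ depends only on the cells from the preceding cut through the anchor. It satisfies $|\eta_0|\le3\kappa_0(\sum N_lh_l^3)^{1/2}$, with the sum over those cells.

In particular, the $\eta_i$ depend on disjoint increments of $W$.

For $j\ge2$, the coefficients of $\Lambda_j$ lie in the stretch that contains the run. Splines that vanish on the inputs vanish on this run. So $\Lambda_j-Q\Lambda_j$ is supported on the cells from the cut to the next anchor, and (S2) holds with $J$ equal to that set. Apart from those cells, $Q\Lambda_j$ depends only on cells $j-1$ and $j$, up to translation.

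For $j\ge i+2$, the image under $Q$ of the $(i,j)$ term of (S4) therefore has norm

$$R_{i+1}\cdots R_{j-2}\,V_{ij},\qquad V_{ij}=|\eta_i|\,R_{j-1}\,\|Q\Lambda_j\|,$$

where $V_{ij}$ does not depend on the links $i+1,\dots,j-2$ or on their number.

The bounds above give $V_{ij}\le\kappa_i\kappa_{j-1}\kappa_j\,\Xi$. Here $\Xi$ is a polynomial in the lengths of these three cells and in the total lengths and counts of the two neighboring strings. Those variables have exponential tails, so all moments of $\Xi$ are bounded. The three cells are distinct, so (S6) and Hölder's inequality give $\mathbb EV_{ij}^s\le C$, uniformly in $i,j,k$.

The product $R_{i+1}\cdots R_{j-2}$ has $i$ links before it and $i'=k-j+2$ links after it. Fix $i$ and $i'$, and sum over the position of the run and the length of the product. By (S7),

$$\mathbb E\sum\min\big(1,\ R_{i+1}\cdots R_{j-2}V_{ij}/T\big)\le C\lambda^{i+i'}. \tag{S8}$$

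We discard the terms with $i>m$ or $i'>m$. Their total cost, in the sense of (S8), is at most $C\lambda^m$.

The surviving terms of a run add up to $\pm R_{m+1}\cdots R_{k-m}\ \xi\ Q\psi$, where

$$\xi=\sum_{i=0}^m\eta_i\prod_{i<l\le m}(-R_l),\qquad \psi=\sum_{j=k+2-m}^{k+1}\ \prod_{k-m<l<j}(-R_l)\,\Lambda_j .$$

The variable $V=|\xi|\,\|Q\psi\|$ is independent of the middle product. Its law does not depend on $k\ge2m$, and $\mathbb EV^s<\infty$.

We also need a lower bound on $V$. Orthogonality of the $\eta_i$ gives $|\xi|\ge|\eta_1|R_2\cdots R_m$. On link $k$ we have $Q\psi=\psi$, and an affine function with endpoint value $1$ has squared norm at least $h_k/4$ there. So $\|Q\psi\|\ge\frac12\sqrt{h_k}\,R_{k-m+1}\cdots R_k$. Using $\lambda\,\mathbb ER^s=1$, we obtain

$$\lambda^{2m}\,\mathbb EV^s\ge c>0\quad\text{uniformly in } m. \tag{S9}$$

Finally, choose $K=K_m$ with $\mathbb E[V^s;V>K]\le1$, and discard the runs with $V>K$. By (S7), this costs at most $C\lambda^{2m}$.

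### B.4 The stable limit

Let $Y_j$ be the norm of the surviving part of the run whose left flank is $I_j$, or zero if there is none. Let $X_P^{(m)}$ be the norm of the sum of all surviving parts, divided by $T$. By the triangle inequality, we have shown

$$\limsup_{P\to\infty}\ \mathbb E\min\Big(1,\ \big|\,\|f-F\|/T-X_P^{(m)}\big|\Big)\le C\lambda^m, \tag{S10}$$

with $C$ independent of $m$.

An anchor has probability $p^2$, a cut has probability $q$, and there are two orientations. So for $y>0$,

$$P\cdot\mathbb P(Y_j>yT)\to c_m\,y^{-s},\qquad c_m=2p^2q\,c_\nu\,\lambda^{2m}\,\mathbb E[V^s;V\le K].$$

The event $Y_j>yT$ forces the middle product to exceed $yT/K$, and distinct runs have disjoint links. Hence any $n$ distinct such events occur together with probability $O(P^{-n})$. If their indices are more than $C\ell$ apart, Lemma 1 shows that the probability factorizes up to $1+o(1)$. Tuples containing a closer pair number only $O(\ell P^{n-1})$.

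The factorial moments therefore converge to Poisson ones. That is, the points $Y_j/T$ converge to a Poisson process with mean $c_my^{-s}$ on $(y,\infty)$.

Fix $\delta>0$. With high probability, the runs with $Y_j>\delta T$ are more than $C\ell$ cells apart. Their contributions then have disjoint supports, so their squared norms add. By (S7), the other $Y_j/T$ have a sum whose mean is $O(\delta^{1-s})$. Letting $\delta\to0$, we find that $(X_P^{(m)})^2$ converges to the sum of the squares of the Poisson points. The Laplace transform of this sum is

$$\exp\big(-c_m\,\Gamma(1-s/2)\,u^{s/2}\big).$$

By (S10), the limit laws of $X_P^{(m)}$ form a Cauchy sequence in the bounded Lipschitz metric, and $\|f-F\|/T$ converges to their limit. These laws are rescalings of a single law, so $c_m$ has a finite limit. That limit is positive by (S9). $\square$

## C Proof of Theorem 2

Now $\Delta\to\infty$. In the rescaled units, the claim is

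$$\mathcal L=P^{o(1)}\big(P\Delta^4+P^2/\Delta\big).$$

### C.1 Upper bound

Call a run *exposed* if an endpoint of the interval, or a pair of consecutive light cells, lies within $3\ell$ cells of its left flank. Every node that is not an end of a heavy cell belongs to an exposed run. By the remark after (S2), $Qg_{\rm run}=g_{\rm run}$ for every run that is not exposed.

At the ends of heavy cells we have $|g|\le\tau$. So (S2) and (S5) give

$$\|Qg\|^2\le\ell^C\tau^2\Big(P\Delta+\Big(\sum_{\rm exposed}(Z+Z')\Big)^2\Big).$$

Fix $t<1$. Given the counts, (S6) bounds the mean of $(Z+Z')^t$ by $\ell^C(k+2)^2(\mathbb ER^t)^k$.

A given position starts a run of $k$ links with probability at most $C\Delta^{-k}$. Since $\Delta\to\infty$, runs with $k\ge2$ contribute at most $\ell^C\Delta^{-2}$ per position. Exposed runs with $k\le1$ obey the same bound away from the endpoints, because two given cells are both light with probability at most $C(\ell/\Delta)^2$.

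Subadditivity and Markov's inequality now give, with high probability,

$$\sum_{\rm exposed}(Z+Z')\le\ell^C(1+P\Delta^{-2})^{1/t}.$$

Take $\tau=P^{2\epsilon}\Delta^{3/2}$ and use (S3). Letting $\epsilon\to0$ and $t\to1$ proves the upper bound.

### C.2 Lower bound

The student is affine on each cell. By Brownian scaling, the mean squared $L^2$ distance of $F$ from the affine functions on a cell is $ch_j^4$. In the original units, convexity gives $L\ge c(P+1)^{-3}$. It remains to prove $\mathcal L\ge P^{2-o(1)}/\Delta$ when $\gamma<6/5$.

Rescale a cell to $[0,1]$, and let $\mu$ be the empirical measure of its inputs. Let $G$ be the Dirichlet Green function of $[0,1]$. Call the cell *regular* if every affine $\phi$ with $\int t\,\phi(t)\,d\mu(t)=1$ satisfies

$$\int_0^1\Big(\int G(t,b)\,\phi(t)\,d\mu(t)\Big)^2db\ge c_0 .$$

When $\mu$ is Lebesgue measure, the left side is a positive definite form on the two-dimensional space of affine functions. For small $c_0>0$, the law of large numbers shows that a cell is regular with probability tending to one as its count grows.

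Consider three consecutive cells, to the right of $I_1$, with these properties:

1. The first is regular, with $\Delta\le N\le2\Delta$ and $h\ge\Delta/2$.
2. The second is a link with $u\le\ell\Delta^2/P$ and $v\ge1$.
3. The third is a cut.

Since $\ell\Delta^2/P\to0$, this event has probability at least $c\ell/P$. There are $P/3-O(1)$ disjoint triples. By Lemma 1 and Chebyshev's inequality, one of them has these properties with high probability.

Let $\eta_0$ be the value of the fit to $r$ at the right end of the first cell. We can write $\eta_0=\sum_aw_a\,r(x_a)$ with $w\in\operatorname{range}A$. The same weights return the value of any spline at that node.

Because $w\in\operatorname{range}A$, on the first cell we have $w_a=\phi(t_a)/N$ with $\phi$ affine, where the $t_a$ are the rescaled inputs. Apply the weights to $\Lambda_1-R_1\Lambda_2$, which vanishes at every input outside the first cell. This gives $\int t\,\phi\,d\mu=1$. By regularity, the component $\hat\eta$ of $\eta_0$ driven by the increments of $W$ in the first cell satisfies $|\hat\eta|^2\ge c_0h^3$.

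The input $x^*$ in the link is fitted exactly. On the link, the corresponding component of $f-F$ is therefore $\hat\eta\,(x^*-x)/u$. Hence

$$2\mathcal L\ge\frac{|\hat\eta|^2v^3}{3u^2}\ge\frac{c\,P^2}{\ell^2\Delta}.\qquad\square$$

**Remark on the mean.** For $D\ge3$ and $P\ge4$, the cells $I_2,I_3,I_4$ are an anchor, a link and a cut with positive probability. The first inequality in the last display still holds, with $\hat\eta\ne0$ independent of $u$. Since $u^{-2}$ is not integrable at zero, $\mathbb EL(D,P)=\infty$.

## D Proof of Theorem 3

In this section $|\cdot|$ is the Euclidean norm. Put

$$\epsilon=\frac{D^{-1/d}}{\log D},\qquad T=\frac{PD\,\epsilon^{d+2}}{\log D}=\frac{PD^{-2/d}}{(\log D)^{d+3}} .$$

Since $\gamma<d/2$, we have $T\to\infty$. Call an input *isolated* if no other input lies within $3\epsilon$ of it. By Markov's inequality, all but $o(D)$ inputs are isolated with high probability.

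### D.1 Features that are barely active

Say that a feature $\phi(x)=(w\cdot x-b)_+$ *grazes* an isolated input $x_a$ if

$$\epsilon/2\le|w-x_a|\le\epsilon,\qquad 0<w\cdot x_a-b\le\epsilon^2/T .$$

Such a feature is supported within $2\epsilon$ of $w$. Its column in $A$ is therefore a multiple of the coordinate vector $e_a$. On the cap $|x-w|\le\epsilon/4$ we have $\phi\ge3\epsilon^2/32$, so

$$\|\phi\|_{L^2}/\phi(x_a)\ge c\,T\epsilon^{d/2}. \tag{S11}$$

A random feature grazes each isolated input with the same probability, of order $\epsilon^{d+2}/T$, and these events are disjoint. So with high probability the number $k$ of grazing features is of order $\log D$.

Condition on the inputs, on which features graze, and on all the other features. The grazed indices $a_1,\dots,a_k$ are then independent and uniform among the isolated inputs.

### D.2 One of them is not redundant

Let $\Pi$ be the projection onto the orthogonal complement of the non-grazing columns. Its trace is at least $D-P\ge2c_1D$, where $c_1=\delta/(2+2\delta)$. So at least $c_1D$ of its diagonal entries are at least $c_1$. With high probability, $\Pi_{a_ia_i}\ge c_1$ for some $i$.

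Let $U_i$ be the span of the vectors $\Pi e_{a_j}$ with $j\ne i$. It has dimension less than $k$ and is independent of $a_i$. The squared norm of the projection of $e_{a_i}$ onto $U_i$ thus has mean at most $2k/D$. With high probability it is less than $c_1$ for every $i$.

If the $i$-th grazing column were in the span of all the other columns, then $\Pi e_{a_i}\in U_i$, and this squared norm would equal $\Pi_{a_ia_i}$. Hence some grazing feature $\phi_\mu$, with input $x_a$, has a column outside the span of the others. Every vector in $\ker A$ then has zero $\mu$-th coordinate, so

$$A^+e_a=e_\mu/\phi_\mu(x_a).$$

### D.3 The loss

The quantity $2L$ is the squared Hilbert–Schmidt norm of the map that sends a target in the RKHS to the student's error in $L^2$. It is therefore at least the squared error on any one target of unit norm.

Take $\chi(x)=\chi_0((x-x_a)/\epsilon)$, where $\chi_0$ is smooth, supported in the unit ball of $\mathbb R^{d+1}$, and equal to $1$ at the origin. By the Sobolev description in Section 2.3, the squared RKHS norm of $\chi$ is at most $C\epsilon^{(d+1)-(d+4)}=C\epsilon^{-3}$. Its norm in $L^2(S^d)$ is at most $C\epsilon^{d/2}$.

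The label vector of $\chi$ is $e_a$, so the student trained on it is $\phi_\mu/\phi_\mu(x_a)$. By (S11), and because $T\to\infty$,

$$2L\ \ge\ c\,\epsilon^3\big(cT\epsilon^{d/2}-C\epsilon^{d/2}\big)^2\ \ge\ c\,T^2\epsilon^{d+3}=\frac{c\,P^2D^{-1-7/d}}{(\log D)^{3d+9}}.\qquad\square$$
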